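# An exactly optimal randomized ADMM for multi-block separable convex programming under independent block sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** The linearized alternating direction method of multipliers (ADMM) is usually improved by enlarging the range of its parameters, which leaves open how fast such a method can be. In this paper, we answer this question for $m\ge2$ blocks, when the dimension is unrestricted and each step updates one block sampled independently from a fixed distribution. For strongly convex blocks coupled by a least-squares term, we determine the minimax expected squared distance to the saddle point exactly, for every number of steps and all block condition numbers. We also identify the unique optimal sampling distribution. For linearly constrained convex problems with bounded saddle point and initial gap, we determine the leading constant of the expected Lagrangian gap. No other rule for selecting blocks, even an adaptive one, can reduce this constant by more than a factor of two. Both values are attained by a randomized linearized ADMM (R-LADMM), whose subproblems are proximity operators for all blocks except possibly one dominant block. The lower bounds allow exact, linearized and indefinite-proximal subproblems, and need no linear-span assumption.

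**Keywords** alternating direction method of multipliers · separable convex programming · linearization · random sampling · lower complexity bound

**Mathematics Subject Classification** 65K10 · 90C25 · 90C60

## 1 Introduction.

Separable convex problems with linear coupling arise in sparse regression, image decomposition and distributed learning, and the alternating direction method of multipliers (ADMM) [1,2] is a standard tool for them. Its direct extension to three or more blocks can diverge [3]. A common remedy is to update one randomly sampled block per step [4–7].

Linearization turns the subproblems of ADMM into proximity operators, and much work has gone into making the added proximal term small. He, Ma and Yuan [8] found its smallest admissible value for two blocks. Chang, Liu, Zhao and Song [9] combined indefinite proximal terms with two multiplier updates in their G-LADMM; see also [10]. They named the optimal parameter and the multi-block case as the next questions. Behind both lies the question of what rate can be reached by *any* choice of proximal terms, relaxations and multiplier updates.

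Exact answers of this kind are known for several deterministic classes. Examples are smooth strongly convex minimization [11], composite minimization [12], and linear-span accelerations of a fixed linearized ADMM map [13]. For randomized block methods, the lower bounds that we know of [14–17] determine the order of the complexity but do not match the algorithms exactly.

In this paper, we determine the minimax rates under independent sampling, in unrestricted dimension and for $m\ge 2$ blocks. The precise model is given in Section 2.

- For strongly convex blocks with least-squares coupling and condition numbers $\kappa_i$, the minimax ratio of the expected squared weighted distance after $N$ steps to its initial value is exactly
$$\Big(1-\frac1S\Big)^N,\qquad S=\frac12\sum_{i=1}^m\left(1+\sqrt{1+\frac{\kappa_i\sum_{j\ne i}\kappa_j}{1+\sum_j\kappa_j}}\right).\tag{1}$$

- For linearly constrained convex problems with block norms at most $L_i$, saddle-point radii $R_x,R_\lambda$ and bounded initial gap, the minimax expected Lagrangian gap is
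$$(1+o(1))\frac{\Gamma R_xR_\lambda}{N},\qquad \Gamma=\sum_{i=1}^m\ell_i,\qquad \ell_i=L_i\sqrt{1-\frac{L_i^2}{\sum_jL_j^2}}.\tag{2}$$
Arbitrary adaptive or random block selection can at best halve this constant. For the objective error plus the weighted infeasibility, the constant under independent sampling lies between $\Gamma$ and $\sum_iL_i$.

The optimal method is fully linearized unless one block outweighs all the others together. Outside that case, neither solving the subproblems exactly nor making their proximal terms indefinite improves (1) or (2).

The paper proceeds as follows. Section 2 gives the model and recalls the closest results. Section 3 presents R-LADMM, and Section 4 proves the upper bounds. Section 5 constructs the hard problems and proves the main theorems. Section 6 concludes.

## 2 The Model and Some Algorithms

Let $m\ge2$, and let $f_1,\dots,f_m$ be closed proper convex functions on finite-dimensional Euclidean spaces. Write $Ax=\sum_iA_ix_i$, where $\|A_i\|\le L_i$ and $L_i>0$. Put $\theta_i=f_i+\frac{\nu_i}2\|\cdot\|^2$ and $\theta(x)=\sum_i\theta_i(x_i)$. We consider two cases:

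$$\begin{aligned}&\text{Case I }(\mu=\nu_i=0):&&\min\{\theta(x)\mid Ax=b\},\\&\text{Case II }(\mu,\nu_i>0):&&\min\ \theta(x)+\tfrac1{2\mu}\|Ax-b\|^2.\end{aligned}$$

Both have the Lagrangian function $\mathcal L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle-\frac\mu2\|\lambda\|^2$. A saddle point $\bar w=(\bar x,\bar\lambda)$ is characterized by

$$\bar g_i:=A_i^*\bar\lambda-\nu_i\bar x_i\in\partial f_i(\bar x_i),\qquad A\bar x+\mu\bar\lambda=b.\tag{3}$$

In Case I, we measure the error by

$$G(x)=\mathcal L(x,\bar\lambda)-\mathcal L(\bar x,\bar\lambda)\quad\text{or}\quad G^+(x)=\theta(x)-\theta(\bar x)+R_\lambda\|Ax-b\|.$$

An instance is a problem together with a saddle point satisfying $\|\bar x\|\le R_x$, $\|\bar\lambda\|\le R_\lambda$ and $G(0)\le\Delta$. Here $R_x,R_\lambda,\Delta>0$ are fixed. Note that $0\le G\le G^+$.

In Case II, the saddle point is unique. We put $\kappa_i=L_i^2/(\mu\nu_i)$, and measure the error of $\hat w$ by $\|\hat w-\bar w\|_{\mathcal H}^2/\|\bar w\|_{\mathcal H}^2$ for $\bar w\neq0$, where

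$$\|w\|_{\mathcal H}^2=\mu\|\lambda\|^2+\sum_i\nu_i\|x_i\|^2 .$$

A *call* to block $i$ returns

$$\arg\min_x\Big\{f_i(x)+\tfrac12\langle x,Mx\rangle-\langle q,x\rangle\Big\},\qquad M=aI+a'A_i^*A_i\succ0,\tag{4}$$

where the vector $q$ and the real numbers $a,a'$ are chosen by the method. The subproblems of classic ADMM (with $A_i$ injective), of linearized ADMM and of G-LADMM [9] all have this form.

A *method* knows the constants above, the operators $A_i$ and the vector $b$. It learns about the $f_i$ only through $N$ calls, to blocks $i_1,\dots,i_N$. Its indices, queries and output are arbitrary measurable functions of a random seed and of the earlier answers.

It is a *sampling method* if $i_1,\dots,i_N$ depend on the seed only and are independent with a common law $p$. The law $p$ may depend on $N$ and on the constants. The *minimax error* is the infimum over methods of the supremum, over instances of all dimensions, of the expected error.

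The closest results concern Case II. With its best sampling probabilities, the stochastic primal-dual hybrid gradient method (SPDHG) [5] has a linear rate arbitrarily close to $1-1/S_0$, where

$$S_0=\tfrac12\sum_i\big(1+\sqrt{1+\kappa_i}\big).$$

Lan and Zhou [14] gave a lower bound for linear-span gradient methods with independent sampling. For $\kappa_i=\kappa\to\infty$, their rate is about $1-4/(m\sqrt\kappa)$, whereas that of SPDHG is about $1-2/(m\sqrt\kappa)$. Formula (1) gives about $1-2/\sqrt{m(m-1)\kappa}$.

The hard problems in [14,17] consist of independent chains, and those in [16] of one chain divided among the blocks. We use the waiting-time argument of [16] and the random-rotation argument of [15]. The new ingredient is to replace chains by a weighted tree of block sequences.

## 3 Randomized Linearized ADMM

### 3.1 Notations

Replace $x_i$ by $L_ix_i$. Except in Section 4.3, we may therefore assume $\|A_i\|\le1$, so that $D_i:=I-A_i^*A_i\succeq0$. Set

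$$(\iota,c,u_i)=(0,\ R_x^2/R_\lambda^2,\ L_i^2)\ \text{ in Case I},\qquad(\iota,c,u_i)=(1,\ \mu,\ \mu\kappa_i)\ \text{ in Case II}.$$

In the new variables, $\mu=\iota c$ and $\nu_i=\iota/u_i$. In both cases we write

$$\|w\|_{\mathcal H}^2=c\|\lambda\|^2+\sum_i\|x_i\|^2/u_i .$$

This is the norm of Section 2 in Case II. In Case I, the last sum is the original $\|x\|^2$. Define

$$\left.\begin{aligned}&V_i=\sum_{j\ne i}u_j,\qquad U=\mu+\sum_ju_j,\qquad\gamma_i^2=\frac{u_iV_i}{cU},\\&h_i=\frac1{\iota+\sqrt{\iota+\gamma_i^2}},\qquad\rho_i=1-2\iota h_i=\gamma_i^2h_i^2,\\&\chi_i=\frac{1-\iota h_i}{V_i+\mu},\qquad\sigma_i=\frac{h_i}c+\iota\chi_i,\qquad S=\sum_i\frac1{2h_i},\qquad p_i^*=\frac1{2h_iS}.\end{aligned}\right\}\tag{5}$$

In Case II, this $S$ is the number in (1). In Case I, we have $h_i=R_x/(R_\lambda\ell_i)$, $S=\Gamma R_\lambda/(2R_x)$ and $p_i^*=\ell_i/\Gamma$.

**Lemma 1** *For each block, omitting the index $i$, we have*

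$$V\chi+\mu\sigma=1,\qquad c\sigma-\mu\chi=h,\qquad\frac1u+\chi=h(\sigma+2\nu),\tag{6}$$

$$c\sigma^2+\frac1u+V\chi^2=2h(\sigma+\nu),\qquad(u\chi)^2=\rho\,\frac{u(u+\mu)}{V(V+\mu)}.\tag{7}$$

*Proof* The first two identities follow from the definitions of $\chi$ and $\sigma$. Since $U=\mu+u+V$,

$$(1-\iota h)^2=h^2(\gamma^2+\iota)=h^2\,\frac{(u+\mu)(V+\mu)}{cU}.$$

This gives the last identity in (7). It also gives

$$\frac\rho u+\chi(1-\iota h)=\frac{h^2V}{cU}+\frac{h^2(u+\mu)}{cU}=\frac{h^2}c,$$

which is the third identity in (6). Finally, $c\sigma^2+V\chi^2=h\sigma+\chi(\mu\sigma+V\chi)=h\sigma+\chi$. Adding $1/u$ and using (6) proves the remaining identity. □

### 3.2 The Algorithm

We call block $i$ *dominant* if $u_i>V_i$. At most one block is dominant. Set

$$(\tau_i,\omega_i)=\begin{cases}(\sigma_i,\ 1+u_i\chi_i),&u_i\le V_i,\\(\rho_i/(u_ih_i),\ 1),&u_i>V_i.\end{cases}$$

By Lemma 1, both choices satisfy

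$$h_i(\tau_i+2\nu_i)=\omega_i/u_i,\qquad(\omega_i-1)^2\le\rho_i.\tag{8}$$

**Algorithm 1 (R-LADMM)**

*Step 0.* Set $x^0=z^0=0$, $y_j^0=u_jb/U$ for all $j$, $\lambda^0=\iota b/U$ and $k=0$.

*Step 1.* Draw $i$ with probability $p_i^*$, and compute

$$x_i^{k+1}=\arg\min_x\Big\{\theta_i(x)-\langle\lambda^k,A_ix\rangle+\frac{\sigma_i}2\|A_ix-y_i^k\|^2+\frac{\tau_i}2\|x-z_i^k\|_{D_i}^2\Big\}.\tag{9}$$

*Step 2.* With $r=A_ix_i^{k+1}-y_i^k$, update

$$\left.\begin{aligned}&\lambda^{k+1}=\lambda^k-\sigma_ir,\qquad z_i^{k+1}=z_i^k+\omega_i(x_i^{k+1}-z_i^k),\\&y_i^{k+1}=y_i^k+r,\qquad y_j^{k+1}=y_j^k-u_j\chi_ir\quad(j\ne i).\end{aligned}\right\}\tag{10}$$

The variables $x_j,z_j$ with $j\ne i$ are unchanged.

*Step 3.* Increase $k$ by one and go to Step 1.

**Remark 1** For a block that is not dominant, (9) is the proximity operator of $\theta_i/\sigma_i$ evaluated at

$$z_i^k+A_i^*\big(\lambda^k/\sigma_i+y_i^k-A_iz_i^k\big).$$

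The step then needs one product with $A_i^*$ and one with $A_i$. One vector $y_j$ is stored per block, and their common shift can be kept in a single accumulator. For equal blocks in Case I, the residual $r$ is shared equally among the other blocks, and $\omega_i=m/(m-1)$. The scheme is related to Point-SAGA [6] and SPDHG [5].

## 4 Convergence Analysis

### 4.1 Basic Properties

Define

$$B_j(x)=f_j(x)-f_j(\bar x_j)-\langle\bar g_j,x-\bar x_j\rangle\ge0,$$

$$\Phi^k=c\|\lambda^k-\bar\lambda\|^2+\sum_j\frac1{u_j}\Big(\|y_j^k-A_j\bar x_j\|^2+\|z_j^k-\bar x_j\|_{D_j}^2\Big).$$

In Case I, $G(x)=\sum_jB_j(x_j)$.

**Lemma 2** *We have $\Phi^0\le\|\bar w\|_{\mathcal H}^2$. Moreover, with $\mathbb E_k$ denoting expectation over the index $i$ drawn in Step 1,*

$$\mathbb E_k\big[\Phi^{k+1}+2h_iB_i(x_i^{k+1})\big]\le(1-\iota/S)\,\Phi^k.\tag{11}$$

*Proof* By (6), all iterates lie in the affine set $\{(y,\lambda)\mid\sum_jy_j+\mu\lambda=b\}$. So does $((A_j\bar x_j)_j,\bar\lambda)$. The initial pair $(y^0,\lambda^0)$ is the projection of zero onto this set in the norm $(c\|\lambda\|^2+\sum_j\|y_j\|^2/u_j)^{1/2}$. Since $A_j^*A_j+D_j=I$, the first assertion follows.

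Put $\xi=\lambda^k-\bar\lambda$, $\epsilon_j=y_j^k-A_j\bar x_j$, $\zeta_j=z_j^k-\bar x_j$ and $d=x_i^{k+1}-z_i^k$. Then $\sum_j\epsilon_j=-\mu\xi$. Below we omit the index $i$ from the parameters and from $D_i$.

The optimality condition of (9) is

$$g:=A_i^*(\lambda^k-\sigma r)-\tau Dd-\nu x_i^{k+1}\in\partial f_i(x_i^{k+1}).$$

Hence $B_i(x_i^{k+1})\le\langle g-\bar g_i,x_i^{k+1}-\bar x_i\rangle$, that is,

$$B_i(x_i^{k+1})\le\langle\xi-\sigma r,\epsilon_i+r\rangle-\tau\langle d,\zeta_i+d\rangle_D-\nu\big(\|\epsilon_i+r\|^2+\|\zeta_i+d\|_D^2\big).\tag{12}$$

On the other hand, (10) and $\sum_{j\ne i}\epsilon_j=-\mu\xi-\epsilon_i$ give

$$\begin{aligned}\Phi^{k+1}-\Phi^k={}&-2(c\sigma-\mu\chi)\langle\xi,r\rangle+2\Big(\frac1u+\chi\Big)\langle\epsilon_i,r\rangle+\Big(c\sigma^2+\frac1u+V\chi^2\Big)\|r\|^2\\&+\frac{2\omega}u\langle\zeta_i,d\rangle_D+\frac{\omega^2}u\|d\|_D^2.\end{aligned}$$

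Add $2h$ times (12). By (6) and (7), all terms containing $r$ cancel. By (8), the term $\langle\zeta_i,d\rangle_D$ cancels, and $\|d\|_D^2$ has the coefficient $((\omega-1)^2-\rho)/u\le0$. Thus

$$\Phi^{k+1}+2h_iB_i(x_i^{k+1})\le\Phi^k+2h_i\big(\langle\xi,\epsilon_i\rangle-\nu_i\|\epsilon_i\|^2-\nu_i\|\zeta_i\|_{D_i}^2\big).$$

Since $2h_ip_i^*=1/S$ and $\sum_i\epsilon_i=-\mu\xi$, the mean of the last term is $-\iota\Phi^k/S$. □

### 4.2 Convergence Rates

**Proposition 1** *(a) In Case II, put $\hat\lambda=\lambda^N$ and $\hat x_j=z_j^N+A_j^*(y_j^N-A_jz_j^N)$. Then*

$$\mathbb E\|\hat w-\bar w\|_{\mathcal H}^2\le(1-1/S)^N\|\bar w\|_{\mathcal H}^2.$$

*(b) In Case I, let $0\le k_0<N$, $p_0=\min_jp_j^*$ and $\hat x=\frac1{N-k_0}\sum_{k=k_0+1}^Nx^k$. Then*

$$\mathbb EG(\hat x)\le\frac{\Gamma R_xR_\lambda+\Delta(1-p_0)^{k_0}/p_0}{N-k_0}.$$

*Proof* (a) We have $\hat x_j-\bar x_j=A_j^*(y_j^N-A_j\bar x_j)+D_j(z_j^N-\bar x_j)$. The operator $[A_j^*,\ D_j^{1/2}]$ has norm one, so $\|\hat w-\bar w\|_{\mathcal H}^2\le\Phi^N$. Now apply Lemma 2.

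(b) Let $b_{jk}=\mathbb E[\mathbf 1_{\{i_k=j\}}B_j(x_j^k)]\ge0$. Lemma 2 gives $\sum_{j,k}2h_jb_{jk}\le\Phi^0\le2R_x^2$. Also,

$$\mathbb EB_j(x_j^k)=(1-p_j^*)\,\mathbb EB_j(x_j^{k-1})+b_{jk}.$$

Solving this recursion and summing over $k$ yields

$$\sum_{k=k_0+1}^N\mathbb EB_j(x_j^k)\le\frac{(1-p_j^*)^{k_0}}{p_j^*}B_j(0)+\frac1{p_j^*}\sum_{k=1}^Nb_{jk}.$$

Sum over $j$, and use $1/p_j^*=2h_jS$, $2SR_x^2=\Gamma R_xR_\lambda$ and the convexity of $G$. □

### 4.3 Controlling the Infeasibility

The gap $G$ does not control $\|Ax-b\|$. For $G^+$ we use a scheme of the known type [4,7], with the averaging device of [18] and a short warm-up. We include the proof to obtain the constant. This subsection uses the original variables.

**Proposition 2** *In Case I, there is a sampling method using only proximity operators such that, uniformly over the instances,*

$$\mathbb EG^+(\hat x)\le(1+o(1))\,\frac{\Sigma R_xR_\lambda}N,\qquad\Sigma=\sum_iL_i.$$

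*Proof* Put $p_i=L_i/\Sigma$, $p_0=\min_ip_i$, $c_1=\Sigma R_\lambda/R_x$ and $c_2=\Sigma R_x/R_\lambda$. Define

$$a_k=\min\{1,N^{-1}(1-p_0)^{1-k}\},\qquad T_0=a_1/p_0,\qquad T_k=T_{k-1}+a_k.$$

Start from $x^0=X^0=0$. At step $k$, draw $i$ from $p$, put $h=a_k/p_i$, and change only block $i$ of $x$:

$$\begin{aligned}Y&=AX^{k-1}-T_{k-1}b+a_k(Ax^{k-1}-b),\\x_i^k&=\arg\min_x\Big\{hf_i(x)+\frac h{c_2}\langle Y,A_ix\rangle+\frac{c_1}2\|x-x_i^{k-1}\|^2\Big\},\\X^k&=X^{k-1}+a_kx^{k-1}+h(x^k-x^{k-1}).\end{aligned}$$

The output is $\hat x=X^N/T_N$. For the analysis, let $F_0=T_0\theta(0)$ and

$$F_k=F_{k-1}+a_k\theta(x^{k-1})+h\big(\theta(x^k)-\theta(x^{k-1})\big).$$

The vector $X_j^N$ is a combination of $x_j^0,\dots,x_j^N$ with the coefficients

$$T_0-a_1(1/p_j-1),\qquad\big(a_l-(1-p_j)a_{l+1}\big)/p_j\quad(0<l<N),\qquad a_N/p_j.$$

These are nonnegative and sum to $T_N$. Hence $T_N\theta(\hat x)\le F_N$. Define

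$$E_k=F_k-T_k\theta(\bar x)+\frac1{2c_2}\|AX^k-T_kb\|^2+\frac{c_1}2\|x^k-\bar x\|^2.$$

We have $AX^k-T_kb=Y+hA_i(x_i^k-x_i^{k-1})$ and $h^2L_i^2\le c_1c_2$. Write $r=Ax^{k-1}-b$. The strong convexity of the subproblem, tested at $\bar x_i$, gives

$$\begin{aligned}E_k-E_{k-1}\le{}&\frac{\|Y\|^2-\|Y-a_kr\|^2}{2c_2}+a_k\big(\theta(x^{k-1})-\theta(\bar x)\big)\\&+h\Big(f_i(\bar x_i)-f_i(x_i^{k-1})+\frac1{c_2}\langle Y,A_i(\bar x_i-x_i^{k-1})\rangle\Big).\end{aligned}$$

The mean of the right side over $i$ is $-a_k^2\|r\|^2/(2c_2)$. Therefore $\mathbb EE_N\le E_0$.

The quantities $\|b\|$ and $\theta(0)-\theta(\bar x)$ are bounded uniformly over the instances, and $T_0=O(1/N)$. Thus $E_0\le\frac12\Sigma R_xR_\lambda+O(1/N)$. Young's inequality gives $T_NG^+(\hat x)\le E_N+c_2R_\lambda^2/2$. Since $T_N\ge N-O(\log N)$, the result follows. □

## 5 Lower Complexity Bounds

### 5.1 A Tree-Structured Problem

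In the rescaled variables, we take $A_i=I$ on $\mathbb R^d$ and $b=0$.

Fix a depth $n\ge2$, a letter $j_1\in\{1,\dots,m\}$, and numbers $\phi>0$ and $\vartheta\in(0,1)$. Let $\mathcal T$ be the set of words $v=(j_1,\dots,j_k)$, $1\le k\le n$, in which consecutive letters differ. Let $(e_v)_{v\in\mathcal T}$ be orthonormal vectors in $\mathbb R^d$.

Put $W_{ij}=u_j/V_i$ for $j\ne i$, and $W_{ii}=0$. This is a stochastic matrix. Starting from $\phi_{(j_1)}=\phi$, define for a word $v$ with last letter $i$

$$\phi_{vj}=\vartheta\rho_iW_{ij}\phi_v\quad(j\ne i),\qquad t_v=\sqrt{\phi_v/(\sigma_i+\nu_i)}.$$

Define $\bar w$ in the span of the $e_v$ by

$$\langle\bar\lambda,e_v\rangle=\sigma_it_v,\qquad\langle\bar x_i,e_v\rangle=-t_v,\qquad\langle\bar x_j,e_v\rangle=u_j\chi_it_v\quad(j\ne i),\tag{13}$$

and put $\bar g_j=\bar\lambda-\nu_j\bar x_j$. Up to a scalar factor, each coordinate in (13) is the direction in which (10) moves $(\lambda,y)$.

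**Lemma 3** *We have $\sum_j\bar x_j+\mu\bar\lambda=0$. If $v$ ends in $i$, then the coordinate $e_v$ contributes*

*(a) $2h_i\phi_v$ to $\|\bar w\|_{\mathcal H}^2$, of which exactly half comes from $\bar\lambda$ in Case I;*

*(b) $-\phi_v$ to $\langle\bar g_i,\bar x_i\rangle$, and $\rho_iW_{ij}\phi_v$ to $\langle\bar g_j,\bar x_j\rangle$ for $j\ne i$.*

*Proof* The first assertion follows from (6). Part (a) follows from (7), together with $c\sigma_i=h_i$ in Case I.

In (b), the contribution for block $i$ is $-t_v^2(\sigma_i+\nu_i)=-\phi_v$. For $j\ne i$, it is $t_v^2u_j\chi_i(\sigma_i-\iota\chi_i)$, which is proportional to $u_j$. By the first assertion and (a), all $m$ contributions sum to $-2\iota h_i\phi_v$. Those with $j\ne i$ therefore sum to $\rho_i\phi_v$. □

For each block $j$, partition $\mathcal T$ into the following *cells*:

- the pairs $\{v,vj\}$, where $|v|<n$ and $v$ does not end in $j$;
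- the leaves $\{v\}$, where $|v|=n$ and $v$ does not end in $j$;
- the root $\{(j_1)\}$, if $j=j_1$.

Let $\bar x_{j,C}$ be the projection of $\bar x_j$ onto the coordinates in a cell $C$. By Lemma 3, $\langle\bar g_j,\bar x_{j,C}\rangle$ equals $(1-\vartheta)\rho_iW_{ij}\phi_v$ for a pair and $\rho_iW_{ij}\phi_v$ for a leaf, where $i$ is the last letter of $v$. Choose $\eta>0$ smaller than all these numbers, and put $\Lambda=2\max_j\|\bar g_j\|$. Define

$$\psi_j(g)=\mathbf 1_{\{j=j_1\}}\langle g,\bar x_{j,\mathrm{root}}\rangle+\sum_{C\ne\mathrm{root}}\big(\langle g,\bar x_{j,C}\rangle-\eta\big)_+\quad\text{for }\|g\|\le\Lambda,\tag{14}$$

and $\psi_j=+\infty$ elsewhere. The hard problem is given by the conjugates $f_j=\psi_j^*$.

All positive parts in (14) are active at $\bar g_j$. Hence $\bar x_j\in\partial\psi_j(\bar g_j)$, and $\bar w$ satisfies (3). Since the cells are orthogonal, $\psi_j$ is $\|\bar x_j\|$-Lipschitz on its domain.

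### 5.2 What a Method Can Learn

Let $\mathcal T_k$ consist of the words in $\mathcal T$ that are subsequences of $(i_1,\dots,i_k)$. Let $\Pi_k$ be the orthogonal projection onto the span of the $e_v$ with $v\notin\mathcal T_k$.

**Lemma 4** *Let $\varepsilon\in(0,1)$, and let $(e_v)$ be a uniformly random orthonormal system. If $d$ is large enough, then for every method the following holds with probability at least $1-\varepsilon$: each output vector $\hat u\in\{\hat x_1,\dots,\hat x_m,\hat\lambda\}$ satisfies $\|\Pi_N\hat u\|\le\varepsilon\|\hat u\|$.*

*Proof* Consider call $k$, and let $j=i_k$. If $v$ does not end in $j$ and $|v|<n$, then $v\in\mathcal T_k$ if and only if $vj\in\mathcal T_k$. So each cell of block $j$ is either contained in $\mathcal T_k$ or disjoint from it. If $j=j_1$, the root cell is contained in $\mathcal T_k$.

Let $\tilde\psi_k\le\psi_j$ be obtained from (14) by deleting the cells disjoint from $\mathcal T_k$. Since $A_j=I$, the matrix in (4) is $\tau I$ for some $\tau>0$. The answer to the call is $(q-g)/\tau$, where $g$ minimizes $\psi_j(g)+\|g-q\|^2/(2\tau)$.

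Run the method with a modified oracle that uses $\tilde\psi_k$ in place of $\psi_j$, and denote its minimizer by $\tilde g_k$. Let $\mathcal F_k$ be generated by the seed, the indices $i_1,\dots,i_k$ and the vectors $e_v$, $v\in\mathcal T_k$, in this run. Then $\tilde g_k$ and $i_{k+1}$ are $\mathcal F_k$-measurable, and the output is $\mathcal F_N$-measurable.

By induction on $k$, given $\mathcal F_k$, the remaining $e_v$ form a uniformly random orthonormal system in the orthogonal complement of the known ones. Thus every $\mathcal F_k$-measurable vector $g$ satisfies

$$\mathbb E\big[\|\Pi_kg\|^2\mid\mathcal F_k\big]\le\frac{|\mathcal T|}{d-|\mathcal T|}\|g\|^2.$$

Choose $\varepsilon'\in(0,\varepsilon]$ with $\varepsilon'\Lambda\max_j\|\bar x_j\|\le\eta$. For large $d$, Markov's inequality and a union bound show that, with probability at least $1-\varepsilon$,

$$\|\Pi_k\tilde g_k\|\le\varepsilon'\Lambda\ \text{ for all }k\le N,\qquad\|\Pi_N\hat u\|\le\varepsilon'\|\hat u\|\ \text{ for all outputs.}$$

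On this event, every deleted term vanishes at $\tilde g_k$. Since $\tilde\psi_k\le\psi_j$ with equality at $\tilde g_k$, this point is also the true minimizer. The modified and true runs therefore coincide. □

### 5.3 Investigating the Revealed Depth

Let $j_1,j_2,\dots$ be a Markov chain with transition matrix $W$, started at the root letter and independent of everything else. Let $J\ge0$ be the largest $l$ such that $(j_1,\dots,j_l)$ is a subsequence of $(i_1,\dots,i_N)$.

Equivalently, a token waits at $j_1$ and jumps to the next letter of the chain whenever its current block is called. Then $J$ is the number of its jumps. Put

$$\delta(p)=\sum_i(p_i^*)^2/p_i\in[1,+\infty].$$

By the Cauchy–Schwarz inequality, $\delta(p)=1$ only for $p=p^*$.

**Lemma 5** *In Case II, suppose that the indices are independent with law $p$. Then for some root letter $j_1$,*

$$\mathbb E\prod_{l=1}^J\rho_{j_l}\ge\Big(1-\frac1{S\delta(p)}\Big)^N.$$

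*Proof* If some $p_i=0$, take $j_1=i$. Otherwise the expectation equals $(Q^N\mathbf 1)_{j_1}$, where $Q_{ii}=1-p_i$ and $Q_{ij}=p_i\rho_iW_{ij}$ for $j\ne i$.

By (5), $\rho_iW_{ij}/h_i^2=u_iu_j/(cU)$ is symmetric in $i$ and $j$. So $Q$ is self-adjoint for the inner product with weights $1/(h_i^2p_i)$. Since $(Q\mathbf 1)_i=1-2h_ip_i$, its Rayleigh quotient at $\mathbf 1$ is

$$1-\frac{\sum_i2/h_i}{\sum_i1/(h_i^2p_i)}=1-\frac1{S\delta(p)}.$$

This bounds the spectral radius of $Q$ from below. As $Q$ has nonnegative entries, $\max_j(Q^N\mathbf 1)_j=\|Q^N\|_\infty$, which is at least the $N$th power of the spectral radius. □

In Case I, put $Z=\sum_i\ell_i^2$ and note that $\ell_i^2=u_iV_i/U$. The chain $W$ is irreducible and reversible, with stationary law $\pi_i=\ell_i^2/Z$.

**Lemma 6** *In Case I, let $n=\lceil\beta NZ/\Gamma^2\rceil$. Then $\mathbb P(J\ge n)\to0$ as $N\to\infty$,*

*(a) uniformly in $p$, if $\beta>1$ and the indices are independent with law $p$;*

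*(b) uniformly over all fixed sequences $(i_1,\dots,i_N)$, if $\beta>2$.*

*Proof* (a) The frequency of each letter $i$ among $j_1,\dots,j_n$ tends to $\pi_i$ in probability. Extend the index sequence to an infinite independent one. Given the word, the waiting times of the token are independent and geometric. At letter $i$, they have mean $1/p_i$ and variance at most $1/p_i^2$; they are infinite if $p_i=0$.

Apply Chebyshev's inequality to each letter separately. For any $\varepsilon>0$, with probability tending to one uniformly in $p$, the first $n$ jumps take at least

$$(1-\varepsilon)\,n\sum_i\frac{\pi_i}{p_i}=(1-\varepsilon)\frac{n\Gamma^2\delta(p)}Z\ge(1-\varepsilon)\beta N$$

calls. This exceeds $N$ for small $\varepsilon$.

(b) All $O(1)$ terms below depend only on the $u_j$. Let $q^k$ be the law of the token's position after $k$ calls. With $i=i_k$ and $a_k=q_i^{k-1}/V_i$, we have

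$$q_i^k=0,\qquad q_j^k=q_j^{k-1}+u_ja_k\quad(j\ne i).$$

Put $s_j=\sum_{k:\,i_k=j}a_k$ and $s=\sum_js_j$. Summing the recursion gives $q_j^N-q_j^0=u_js-Us_j$. Hence $s_j=u_js/U+O(1)$, and

$$\mathbb EJ=\sum_jV_js_j=Zs+O(1).$$

The same recursion gives

$$\sum_j\frac{(q_j^k)^2-(q_j^{k-1})^2}{u_j}=2a_k-b_k^2,\qquad b_k=a_k\sqrt{UV_{i_k}/u_{i_k}}.$$

Thus $\sum_kb_k^2\le2s+O(1)$, while $\sum_kb_k=\Gamma s+O(1)$. The Cauchy–Schwarz inequality yields $s\le2N/\Gamma^2+O(1)$. Therefore $\mathbb EJ\le2NZ/\Gamma^2+O(1)$.

It remains to bound the variance. Run two tokens from different positions, independently until they meet and together afterwards. Before they meet, at most one of them jumps at each call. Each such jump lands on the other token with probability at least $w_0=\min_{i\ne j}W_{ij}>0$.

Their expected numbers of future jumps thus differ by at most $1/w_0$. So the Doob martingale of $J$ has increments bounded by $1/w_0$, and $\operatorname{Var}J\le N/w_0^2$. Chebyshev's inequality completes the proof. □

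### 5.4 Optimality

The lower bounds below are averages over the random system $(e_v)$. By Fubini's theorem, some fixed system then gives an instance with at least the same expected error, up to an arbitrarily small loss.

**Theorem 1** *In Case II, for all $m\ge2$, $N\ge1$ and $\kappa_1,\dots,\kappa_m>0$, the minimax error of sampling methods equals $(1-1/S)^N$, with $S$ given by (1). It is attained by R-LADMM.*

*Moreover, every sampling method with law $p$ has worst-case error at least $(1-1/(S\delta(p)))^N$. In particular, $p^*$ is the only optimal law.*

*Proof* The upper bound is Proposition 1(a). For the lower bound, take $\phi=1$, $n>N$ and the root letter of Lemma 5. Apply $\Pi_N$ to each component of $w$. On the event of Lemma 4,

$$\|\hat w-\bar w\|_{\mathcal H}\ge\|\Pi_N\bar w\|_{\mathcal H}-\varepsilon\|\hat w\|_{\mathcal H}\ge\|\Pi_N\bar w\|_{\mathcal H}-\varepsilon\|\bar w\|_{\mathcal H}-\varepsilon\|\hat w-\bar w\|_{\mathcal H}.$$

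The norms of $\bar w$ and $\Pi_N\bar w$ do not depend on $d$ or on the system $(e_v)$. Letting $\varepsilon\to0$, we see that the worst-case error is at least $\mathbb E\|\Pi_N\bar w\|_{\mathcal H}^2/\|\bar w\|_{\mathcal H}^2$.

By Lemma 3(a), $2h_i=1-\rho_i$ and the definition of $\phi_v$,

$$\|\bar w\|_{\mathcal H}^2=\mathbb E\sum_{k=1}^n\vartheta^{k-1}(1-\rho_{j_k})\prod_{l<k}\rho_{j_l}\le1.$$

The quantity $\mathbb E\|\Pi_N\bar w\|_{\mathcal H}^2$ is the same expression restricted to $k>J$. Telescoping gives

$$\mathbb E\|\Pi_N\bar w\|_{\mathcal H}^2\ge\vartheta^n\Big(\mathbb E\prod_{l=1}^J\rho_{j_l}-\max_i\rho_i^n\Big).$$

Let $\vartheta\to1$ and then $n\to\infty$, and apply Lemma 5. □

**Theorem 2** *In Case I, fix $m\ge2$, the bounds $L_i$ and $R_x,R_\lambda,\Delta>0$, and let $N\to\infty$.*

*(a) For the gap $G$, the minimax error of sampling methods is $(1+o(1))\Gamma R_xR_\lambda/N$, with $\Gamma$ given by (2). It is asymptotically attained by R-LADMM.*

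*(b) For $G$, the minimax error of all methods is at least $(1-o(1))\Gamma R_xR_\lambda/(2N)$.*

*(c) Both lower bounds hold for $G^+$. For $G^+$, the minimax error of sampling methods is at most $(1+o(1))\big(\sum_iL_i\big)R_xR_\lambda/N$.*

*Proof* The upper bounds follow from Proposition 1(b) with $k_0=\lfloor\sqrt N\rfloor$ and from Proposition 2. Since $G^+\ge G$, it remains to bound $G$ from below.

Take $n$ as in Lemma 6, with $\beta>1$ for (a) and $\beta>2$ for (b). Fix any root letter, and choose $\phi$ by $\phi\,\mathbb E\sum_{l\le n}h_{j_l}=R_x^2$. Since $\sum_i\pi_ih_i=R_x\Gamma/(R_\lambda Z)$,

$$\phi=(1+o(1))\frac{\Gamma R_xR_\lambda}{\beta N}.\tag{15}$$

We first check that the problem is an instance. By Lemma 3(a) and $\rho_i=1$, both $c\|\bar\lambda\|^2$ and $\sum_j\|\bar x_j\|^2/u_j$ are at most $R_x^2$. These are the required radius bounds.

Next, $f_j(\bar x_j)=\langle\bar\lambda,\bar x_j\rangle-\psi_j(\bar\lambda)\ge0$ and $f_j(0)=-\min\psi_j$. Hence

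$$G(0)\le\Lambda t_{(j_1)}\le2R_\lambda\sqrt{\phi/\sigma_{j_1}}\le\Delta$$

for large $N$.

Now work on the event of Lemma 4. Obtain $g_j$ from $\bar\lambda$ by deleting the coordinates of those leaf cells of block $j$ that are not in $\mathcal T_N$. Put

$$g_j'=g_j+\varepsilon\|\bar\lambda\|\,\hat x_j/\|\hat x_j\|,$$

with $g_j'=g_j$ if $\hat x_j=0$. Then $\|g_j'\|\le\Lambda$. Lemma 4 also gives $\langle g_j'-\bar\lambda,\hat x_j\rangle\ge0$. By the Fenchel–Young inequality,

$$B_j(\hat x_j)=f_j(\hat x_j)+\psi_j(\bar\lambda)-\langle\bar\lambda,\hat x_j\rangle\ge\psi_j(\bar\lambda)-\psi_j(g_j')\ge\psi_j(\bar\lambda)-\psi_j(g_j)-\varepsilon\|\bar\lambda\|\|\bar x_j\|.$$

Each deleted leaf $v$ ending in $i$ contributes $W_{ij}\phi_v-\eta$ to $\psi_j(\bar\lambda)-\psi_j(g_j)$. Summing over $j$ gives

$$G(\hat x)\ge\sum_{|v|=n,\ v\notin\mathcal T_N}\phi_v-m|\mathcal T|\eta-\varepsilon\|\bar\lambda\|\sum_j\|\bar x_j\|.$$

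The first sum equals $\phi\,\vartheta^{n-1}\,\mathbb P(J<n\mid i_1,\dots,i_N)$. Outside the event of Lemma 4, we have $G(\hat x)\ge0$.

Take expectations. For fixed $N$, let $\varepsilon,\eta\to0$ and $\vartheta\to1$. By Lemma 6, the worst-case error is at least $(1-o(1))\phi$, uniformly over the methods considered. Part (b) of that lemma applies to adaptive methods because it holds for every realized sequence. Finally, use (15) and let $\beta$ decrease to $1$ or $2$, respectively. □

**Remark 2** Theorem 1 also covers the finite-sum problem

$$\min_\lambda\ \frac\mu2\|\lambda\|^2+\sum_i\varphi_i(\lambda),$$

where $\varphi_i$ is convex with a $(\mu\kappa_i)$-Lipschitz gradient. Take $A_i=I$, $b=0$ and $\theta_i=\varphi_i^*$. Gradients and proximity operators of $\varphi_i$ are then calls of the form (4), and R-LADMM uses one proximity operator per step.

The lower bound persists for the error in $\lambda$ alone, up to a factor independent of $N$, because $\bar\lambda$ carries a share of every contribution in Lemma 3(a) that is bounded away from zero. Thus $1-1/S$ is the optimal linear rate for such sums under independent sampling, when proximity operators are allowed.

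**Remark 3** The formulas give

$$0\le S_0-S\le\tfrac12\max_i\sqrt{1+\kappa_i},\qquad0\le\sum_iL_i-\Gamma\le\max_iL_i.$$

So when no single block carries a fixed share of these sums, SPDHG has an asymptotically optimal rate among sampling methods. In the same regime, Theorem 2(c) gives the sharp constant for $G^+$.

## 6 Conclusion.

For multi-block separable convex programming under independent block sampling and in unrestricted dimension, we determined the minimax error exactly in the strongly convex case with least-squares coupling. In the linearly constrained case, we determined the leading constant of the Lagrangian gap. R-LADMM attains both values, with one multiplier update per step and semidefinite proximal terms.

The hard problems require a dimension that grows rapidly with $N$, so the bounds do not exclude faster methods in low dimension. Three questions remain open:

- the exact constant for $G^+$ at fixed $m$;
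- the exact constant for dependent block orders, which Theorem 2 locates between $\Gamma/2$ and $\Gamma$;
- the cost of fully linearizing a dominant block.
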